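\documentclass[prl,onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cP}{{\cal P}}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\Ai}{\mathop{\rm Ai}}
\newcommand{\Tr}{\mathop{\rm Tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Minimal Size of a Wigner Surmise for Chiral Unitary Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Wigner surmise replaces the large-$N$ distribution of the first Dirac eigenvalue by that of a small chiral matrix, with fitted scale and non-Hermiticity. For the quenched Gaussian ensemble with $\beta=2$ we determine how small this matrix can be, uniformly in the number $\nu$ of zero modes and the microscopic chemical potential $\alpha$. At fixed accuracy in total variation the size is of order $1+(\nu-2\alpha^2)_+^2/(\nu+1)$. An explicit choice of parameters attains it, and for much smaller matrices every fit has error close to one. If the number of zero modes is fitted too, the order becomes $1+\alpha^6(\nu-2\alpha^2)_+^2/(\nu+1)^4$. We also prove that the large-$N$ distribution is never rotationally invariant at finite $\alpha$, and approaches invariance exactly when $(2\alpha^2-\nu)/\sqrt{\nu+1}\to\infty$.
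\end{abstract}

\maketitle

1. {\it Motivation.}
Akemann, Bittner, Phillips and Shifrin \cite{ABPS} found that chiral matrices with blocks of size $2\times(2+\nu)$ closely reproduce the large-$N$ distribution of the first Dirac eigenvalue, whether it is real or complex. They tested $\nu\le2$ and saw the error grow with $\nu$. Small matrices have since been used in other symmetry classes \cite{XSK}, and the first eigenvalue is now studied in systems with very many zero modes \cite{KGK}. This raises the question of how far a surmise can be pushed, by enlarging the matrix or by fitting more parameters.

Much is known at fixed $\nu$. For real eigenvalues the best scaling converges at rate $N^{-2}$ \cite{FT}, and the corrections have been analysed further in \cite{FRS}. For complex eigenvalues one has the limiting kernel \cite{Osborn}, a Fredholm expansion \cite{ABSW}, and a product formula at maximal non-Hermiticity \cite{APS}. These results are not uniform in $\nu$.

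For growing $\nu$ the Hermitian hard edge turns soft \cite{BF,LVX}. In the complex case with $\nu$ proportional to $N$, Ref.~\cite{ABK} gives the support of the spectrum and the kernel at the point where a gap opens around the origin. It also predicts Bender's Airy--Poisson statistics \cite{Bender} at the rim of this gap. At the outer edge and fixed $\nu$ those statistics were established in \cite{AB,BN}. To our knowledge the accuracy of a fitted surmise has not been determined when zero modes and chemical potential compete.

We give matching upper and lower bounds on the matrix size in the unitary class. They follow from limit laws for the modulus {\it and} phase of the first eigenvalue, with no restriction on the relative growth of the parameters. Section 2 states the results, Sections 3 and 4 derive the limit laws, and Section 5 compares them.

\medskip
2. {\it The size of a surmise.}
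Consider the quenched two-matrix model of \cite{Osborn} with $N\times(N+\nu)$ complex blocks, non-Hermiticity $0<\mu<1$, and Dirac eigenvalues $\pm z_j$. Put $\zeta_j=z_j^2/(1-\mu^2)$ and $\mu^2=\tanh(\gamma/2)$. With $\Delta_N$ the Vandermonde determinant, the joint density is proportional to
\be
|\Delta_N(\zeta)|^2\prod_{j=1}^N|\zeta_j|^\nu
K_\nu\Big(\frac{|\zeta_j|}{\sinh\gamma}\Big)e^{(\coth\gamma-1)\Re\zeta_j}.
\label{jpdf}
\ee
At $\mu=0$ it is replaced by the Laguerre ensemble with weight $\zeta^\nu e^{-\zeta}$ on $(0,\infty)$.

Let $\cP_{N,\nu,\mu}$ be the law of the eigenvalue $\zeta_1=re^{i\theta}$ of least modulus, with $|\theta|\le\pi$. The microscopic law $\cP_{\nu,\alpha}$ is the total variation limit of the law of $N\zeta_1$ at fixed $\nu$, with $2N\mu^2\to\alpha^2$. For $\alpha>0$ its existence is part of Proposition 1. For $\alpha=0$ we take $\mu=0$ and obtain the Bessel hard edge law \cite{Forrester}.

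Write $\dist(\cP,\cP')\in[0,1]$ for the total variation distance minimised over dilations $\zeta\to c\zeta$, $c>0$, of one law. It has the same value for the pairs $\pm z$. The best errors with two and with three fitted parameters are
\be
D_N(\nu,\alpha)=\inf_{0\le\mu<1}\dist(\cP_{N,\nu,\mu},\cP_{\nu,\alpha}),\qquad
D^*_N(\nu,\alpha)=\inf_{\nu^*\in\mathbb N_0}\ \inf_{0\le\mu<1}\dist(\cP_{N,\nu^*,\mu},\cP_{\nu,\alpha}).
\ee
Admitting the limit $\mu=1$ does not change these infima. Define
\be
\Lambda=1+\frac{(\nu-2\alpha^2)_+^2}{\nu+1},\qquad
\Lambda^*=1+\frac{\alpha^6(\nu-2\alpha^2)_+^2}{(\nu+1)^4}.
\ee

{\bf Theorem 1.} {\it For each $0<\delta<1$ there are $c_\delta,C_\delta>0$ such that the following hold for all $N\ge1$, $\nu\in\mathbb N_0$ and $\alpha\ge0$.

(a) If $N\ge C_\delta\Lambda$, then $D_N\le\delta$. It suffices to take the unique $\mu\in[0,1)$ with
\be
\alpha^2=\frac{(2N+\nu)\mu^2-\nu\mu^4}{1-\mu^4}.
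\label{rule}
\ee

(b) If $N\le c_\delta\Lambda$, then $D_N\ge1-\delta$.

Moreover, along any sequence with $\Lambda\to\infty$, we have $D_N\to0$ if and only if $N/\Lambda\to\infty$.}

\smallskip
{\bf Theorem 2.} {\it For each $0<\delta<1$ there are $c_\delta,C_\delta>0$ such that, for all $N,\nu,\alpha$ as above, $D_N^*\le\delta$ if $N\ge C_\delta\Lambda^*$, and $D_N^*\ge1-\delta$ if $N\le c_\delta\Lambda^*$.}

\smallskip
Thus a surmise with the true $\nu$ and of bounded size works precisely in the range $\nu\le2\alpha^2+O(1+\alpha)$. For real eigenvalues an effective index $\nu^*$ removes the restriction on $\nu$. At $\nu=4\alpha^2$ no choice of the three parameters avoids a size of order $\nu$. Table \ref{tab} lists the regimes.

\begin{table}[h]
\begin{tabular}{c||c|c|c|c|c}
 & $\alpha=O(\nu^{1/3})$ & $\nu^{1/3}\ll\alpha\ll\nu^{1/2}$ & $2\alpha^2=c\nu,\ 0<c<1$ & $\sqrt\nu\ll\nu-2\alpha^2\ll\nu$ & $2\alpha^2\ge\nu-O(\sqrt\nu)$\\ \hline
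$\Lambda$ & $\nu$ & $\nu$ & $\nu$ & $(\nu-2\alpha^2)^2/\nu$ & $1$\\
$\Lambda^*$ & $1$ & $\alpha^6/\nu^2$ & $\nu$ & $(\nu-2\alpha^2)^2/\nu$ & $1$
\end{tabular}
\caption{Order of the necessary and sufficient matrix size for large $\nu$.}
\label{tab}
\end{table}

The identification $\alpha^2=2N\mu^2$ confines an $N=2$ surmise to $\alpha\le2$, and rotational invariance for $\alpha>2$ was inferred from this in \cite{ABPS}. In contrast, Eq.~(\ref{rule}) reaches every $\alpha$ at every $N$. The onset of invariance is as follows.

\smallskip
{\bf Theorem 3.} {\it No $\cP_{\nu,\alpha}$ is rotationally invariant. Along a sequence of parameters, its distance from the rotationally invariant laws tends to $0$ if and only if $(2\alpha^2-\nu)/\sqrt{\nu+1}\to+\infty$. The distance tends to $1$ if this ratio tends to $-\infty$.}

\medskip
3. {\it First eigenvalue without a gap.}
Limits are taken along sequences of parameters. We write $\sim$ for a ratio tending to $1$, and $\asymp$ for a ratio bounded above and below. Until the Hermitian case is treated in Section 5 we assume $\gamma>0$. Set
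\be
M=2N+\nu,\qquad T=M\sinh\gamma-\nu(\cosh\gamma-1),\qquad t=M\tanh\gamma,\qquad
y=\frac{\nu-T}{\sqrt{\nu+1}}=\frac{(\nu-t)\cosh\gamma}{\sqrt{\nu+1}}.
\ee
Since $T=2N\sinh\gamma+\nu(1-e^{-\gamma})$, it increases from $0$ to $\infty$ with $\gamma$. Equation (\ref{rule}) says $T=2\alpha^2$, and then $\Lambda=1+y_+^2$.

The process (\ref{jpdf}) is determinantal with kernel $\cK=\sum_{n<N}\varphi_n(\zeta)\overline{\varphi_n(\zeta')}$. Here the functions
\be
\varphi_n(\zeta)=\Big(\frac{n!\,e^{-\gamma(2n+\nu+1)}K_\nu(|\zeta|/\sinh\gamma)}{(n+\nu)!\,\pi\sinh\gamma}\Big)^{1/2}
\zeta^{\nu/2}e^{(\coth\gamma-1)\zeta/2}L_n^\nu(\zeta)
\label{phi}
\ee
are orthonormal on $\mathbb C$, see \cite{Osborn} and Proposition 1 of \cite{AB}. Put $W_n=2(N-n)-1$, so that $\cK$ collects the terms with $W_n>0$. For $\Re u>0$, $r=|\zeta|$ and $r'=|\zeta'|$, the Hille--Hardy formula \cite{DLMF} gives
\begin{align}
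H_u(\zeta,\zeta')&\equiv\sum_{n\ge0}e^{(u-\gamma)W_n}\varphi_n(\zeta)\overline{\varphi_n(\zeta')}\nonumber\\
&=\frac{e^{(u-\gamma)M+(\coth\gamma-\coth u)(\zeta+\bar\zeta')/2}}{2\pi\sinh\gamma\sinh u}
\Big[K_\nu\Big(\frac r{\sinh\gamma}\Big)K_\nu\Big(\frac{r'}{\sinh\gamma}\Big)\Big]^{1/2}
I_\nu\Big(\frac{\sqrt\zeta\,\overline{\sqrt{\zeta'}}}{\sinh u}\Big).
\label{HH}
\end{align}
The next lemma passes from kernels to the first eigenvalue.

\smallskip
{\bf Lemma 1.} {\it Take finite determinantal processes with Hermitian kernels, in coordinates $(X,Y)$. Suppose each $k$-point function converges locally in measure to some $\rho_k$. Suppose the one-point function converges in $L^1(\{X\le R\})$ for every $R$, and $\int\rho_1=\infty$. Then the point with least $X$ converges in total variation to the probability density
\be
p(X,Y)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{\{X'<X\}^k}\rho_{k+1}\big((X,Y),\,\cdot\,\big),
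\qquad\mbox{and}\qquad 0\le\rho_1-p\le\rho_1\int_{\{X'<X\}}\rho_1 .
\label{fred}
\ee}

{\it Proof.} For each process, (\ref{fred}) follows from inclusion--exclusion and Hadamard's inequality $\rho_k\le\prod\rho_1$. That inequality also gives $L^1$ convergence of every term on $\{X\le R\}$, and dominates the series. The remaining probability is a Fredholm determinant, bounded by $\exp(-\int_{X\le R}\rho_1)$. In the limit this is arbitrarily small for large $R$. $\Box$

\smallskip
{\bf Proposition 1.} {\it Let $N\to\infty$, $\nu\to\nu_0\in\mathbb N_0\cup\{\infty\}$ and $y\to y_0\in[-\infty,\infty)$.

(a) Unless $\nu_0<\infty$ and $T\to0$, the variable $\zeta_1/(2\sqrt{\nu+1}\sinh\gamma)$ converges in total variation to a density depending only on $(\nu_0,y_0)$. It is rotationally invariant if and only if $y_0=-\infty$.

(b) If $\nu_0<\infty$ and $T\to0$, then $(Nr,\theta/\sqrt T)$ converges in total variation to a density depending only on $\nu_0$.}

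\smallskip
{\it Proof.} (a) We follow the method of \cite{BO}, taking limits of spectral projections of Jacobi matrices, here in the function space of \cite{BG}. Let $w=\zeta/(2\sinh\gamma)$. The monomials $e_k=w^k/\sqrt{k!(k+\nu)!}$ are orthonormal for $dm=\frac2\pi|w|^\nu K_\nu(2|w|)d^2w$. By (\ref{HH}) at $u=\gamma$, the functions $F_n=\exp(e^{-\gamma}w)L_n^\nu(2w\sinh\gamma)$ form an orthogonal basis of their closed span. Laguerre's equation reads
\[
\big[\cosh\gamma\,(2w\partial_w+\nu+1)-w-w\partial_w^2-(\nu+1)\partial_w\big]F_n=(2n+\nu+1)\sinh\gamma\,F_n .
\]
The kernel with respect to $m$ is therefore $\sum_{j,k}\Pi_{jk}e_j\bar e_k$, where $\Pi=1(J<-y)$ and $J$ is the Jacobi matrix
\be
J_{kk}=(2k+1)b,\qquad J_{k,k+1}=-\sqrt{\frac{(k+1)(k+\nu+1)}{\nu+1}},\qquad b=\frac{\cosh\gamma}{\sqrt{\nu+1}}.
\ee
This matrix and its limits below are essentially self-adjoint by Carleman's criterion. From $1-\tanh\gamma\le\cosh^{-2}\gamma$ we get
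\be
-y/b=t-\nu\ge2N\tanh\gamma-b^{-2}.
\label{yb}
\ee

Suppose $y_0=-\infty$. Then $-y-(2k+1)b\to\infty$ for every $k$: this is clear for bounded $b$, and follows from (\ref{yb}) if $b\to\infty$. The spectral measure of $e_k$ has mean $(2k+1)b$ and variance at most $2(k+1)^2$. Chebyshev's inequality gives $\Pi\to1$ strongly.

Suppose $y_0$ is finite. If $\nu_0=\infty$, then (\ref{yb}) forces $b\to0$, so $J$ tends entrywise to the Hermite matrix. Its spectral measure $\varsigma$ at $e_0$ is standard Gaussian. If $\nu_0<\infty$, then $\gamma\to0$ and the limit is a Laguerre matrix. Now $\varsigma$ is the law of $(\Gamma_{\nu_0+1}-\nu_0)/\sqrt{\nu_0+1}$, where $\Gamma_k$ is a Gamma variable of shape $k$. In both cases the spectrum is continuous and has $-y_0$ in its interior. Convergence on a common core implies that $\Pi$ converges strongly to the corresponding spectral projection (\cite{RS}, Theorems VIII.24 and VIII.25), which has infinite rank.

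In the variable $v=w/\sqrt{\nu+1}$, each $\sqrt{\nu!}\,e_k$ converges and is bounded by $|v|^k/\sqrt{k!}$. Since $|\Pi_{jk}|\le1$, the kernel with respect to $m/\nu!$ converges locally uniformly. The measure $m/\nu!$ is the law of $\sqrt{\Gamma_{\nu+1}}$ times an independent standard complex Gaussian, so its density in $v$ converges in $L^1$. Lemma 1 applies with $X=|v|$.

For $\Pi=1$ the limit is rotationally invariant. For finite $y_0$, Eq.~(\ref{fred}) shows that its density with respect to the radial weight is $\Pi_{00}+2\Pi_{01}\Re v+o(|v|)$ near $0$. Using $e_1=(b-J)e_0$ we find, in the limit,
\be
\Pi_{01}=\int_{\lambda<-y_0}(b-\lambda)\,d\varsigma(\lambda)>0,
\label{aniso}
\ee
because $b$ is the mean of $\varsigma$. This excludes invariance.

(b) Put $X=Nr$ and $Y=\theta/\sqrt T$. Here $T\sim2N\gamma$, so $q=r/\sinh\gamma\sim2X/T$. Insert $K_\nu(q)\sim\sqrt{\pi/2q}\,e^{-q}$ and the Mehler--Heine limit $n^{-\nu}L_n^\nu(z/n)\to z^{-\nu/2}J_\nu(2\sqrt z)$ into (\ref{phi}). Up to phases that cancel in determinants, the kernel tends to
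\[
\pi^{-1/2}(XX')^{1/4}e^{-(XY^2+X'Y'^2)/2}\int_0^1J_\nu(2\sqrt{sX})J_\nu(2\sqrt{sX'})\,ds,
\]
which has infinite trace. On $X\le R$ use $|L_n^\nu(\zeta)|\le\binom{n+\nu}{n}e^{n|\zeta|}$. Where $q\ge1$ it bounds the one-point function by the integrable function $CX^{\nu+1/2}e^{-cXY^2}$. The region $q<1$ has mass $O(T^{\nu+1})$. Lemma 1 applies. $\Box$

\smallskip
For bounded $N$ the following estimates suffice.

\smallskip
{\bf Lemma 2.} {\it Let $\gamma\ge0$ and $\sigma_0=(1+e^{-\gamma}\sqrt{N+\nu})^{-1}$. Then $\mathbb E\theta^2\le C_N\sigma_0^2$, and $\log r$ has a density bounded by $C_N/\sigma_0$. The constant depends only on $N$.}

\smallskip
{\it Proof.} Put $n=N+\nu$ and $\tau=e^{-\gamma}$. Up to a positive factor, the $\zeta_j$ are the eigenvalues of $\Phi_1\Phi_2^\dagger$. The entries of these $N\times n$ matrices form independent pairs of standard complex Gaussians with correlation $\tau$ \cite{Osborn,ABK}. We have $\mathbb E\|\Phi_1\Phi_2^\dagger-\tau n\|_{HS}^2=N^2n$. Hence $\mathbb E\theta^2\le\pi^2\min(1,N^2/\tau^2n)$, which is the first claim.

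Multiplying both matrices by $e^{h/2}$, $0<h\le1$, shifts $\log r$ by $h$. By Pinsker's inequality it changes their law by at most $Ch\sqrt{Nn}$ in total variation. This bounds the probability that $\log r$ lies in any interval of length $h$, and settles $\tau\ge\frac12$.

For $\tau<\frac12$ condition on $\Phi_1$. Then $\Phi_1\Phi_2^\dagger=B(\tau B+\sqrt{1-\tau^2}\,\Xi)$, where $B^2=\Phi_1\Phi_1^\dagger$, $B>0$, and $\Xi$ is a standard Gaussian $N\times N$ matrix. Multiplying the bracket by $e^h$ changes its law by at most $Ch(N^2+\tau^2\Tr B^2)^{1/2}$. Now average, using $\mathbb E\Tr B^2=Nn$. $\Box$

\medskip
4. {\it First eigenvalue beyond a gap.}
Let $y>0$, that is $t<\nu$. Put $A=\sqrt{M^2-\nu^2}=2\sqrt{N(N+\nu)}$, $d_0=M-A=\nu^2/(M+A)$, and
\be
d=M-A\cosh\gamma=\frac{(\nu^2-t^2)\cosh^2\gamma}{M+A\cosh\gamma},\qquad
S=M\cosh\gamma-A=\frac{\nu^2+t^2\cosh^2\gamma}{M\cosh\gamma+A}=\sqrt{d^2+\nu^2\sinh^2\gamma}.
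\label{dS}
\ee
The number $d$ is the distance from the origin to the ellipse of \cite{ABK}, and $\ell=\sqrt{S\sinh\gamma}$ is the local length scale at its tip. Define
\be
x=\frac d\ell,\qquad \chi=\frac{A\sinh^2\gamma}S,\qquad \omega=1-\chi=\frac{d\cosh\gamma}S,\qquad\kappa=\chi x .
\ee
We will see that $x$ and $\kappa$ asymptotically determine the first eigenvalue up to scale.

By (\ref{dS}), $S$ lies between $\frac12$ and $2$ times $\nu^2\cosh\gamma/M$. Also $d\le\min(S,\nu)$ and $2NM\le A^2\le4NM$. Substitution gives $x^2\ge y^2/8$ and
\begin{gather}
\kappa^2=\frac{\omega^2A^2\tanh^3\gamma\,\cosh\gamma}S\le8\omega^2N,\qquad
\kappa^2\asymp\omega^2\,\frac{N\nu}M\Big(\frac t\nu\Big)^3,\label{kap}\\
x^4\chi=\frac{Ad^4}{S^3}\le A\nu,\qquad
x^2=\frac{\nu\omega^2}{\cosh\gamma\sqrt{\cosh^2\gamma-\omega^2}}.\label{xx}
\end{gather}
The two inequalities here will produce the lower bounds. If $t=o(\nu)$, then
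\be
d\sim S\sim d_0,\qquad x^2\sim d_0/\gamma,\qquad\kappa^2\sim A^2\gamma^3/d_0 .
\label{small}
\ee

{\bf Proposition 2.} {\it Let $N\to\infty$, $y\to\infty$ and $\kappa\to\kappa_0\in[0,\infty]$. Put
\be
(\sigma_r,\sigma_\theta)=\Big(\frac1{x\kappa^{1/3}},\ \frac1x\Big)\ \mbox{ if }\kappa_0<\infty,\qquad
(\sigma_r,\sigma_\theta)=\Big(\frac1{x(\log\kappa)^{1/2}},\ \frac{\kappa^{1/2}}{x(\log\kappa)^{1/4}}\Big)\ \mbox{ if }\kappa_0=\infty.
\label{widths}
\ee
Both widths tend to $0$. For suitable $r_*$, the pair $(\sigma_r^{-1}\log(r/r_*),\sigma_\theta^{-1}\theta)$ converges in total variation to a continuous density $p_{\kappa_0}(X,Y)$ depending only on $\kappa_0$.

(a) If $\kappa_0<\infty$, then $\sigma_r^{-3}\sim Ad_0$, and $\log p_{\kappa_0}(X,0)\sim-\frac{2\sqrt2}3|X|^{3/2}$ as $X\to-\infty$.

(b) $p_\infty(X,Y)=(2\pi)^{-1/2}\exp(X-e^X-Y^2/2)$.}

\smallskip
The limiting processes are Bender's \cite{Bender}. The point here is to obtain them at the inner edge for every such sequence. We extract them from (\ref{HH}), much as edge kernels of trapped fermions are extracted from a propagator in \cite{DLMS}.

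\smallskip
{\it Proof.} Note that $\nu\to\infty$ and $x\to\infty$. We may use $X=(r/r_*-1)/\sigma_r$, and replace the widths by equivalent ones. These changes of variable tend to the identity in $C^1_{\rm loc}$ and preserve the limit.

Debye's expansions (\cite{DLMF}, Sec.~10.41) hold uniformly for $|\arg z|\le\pi/4$, with relative error $O(1/\nu)$:
\[
I_\nu(z)\sim\frac{e^{f(z)}}{\sqrt{2\pi}(\nu^2+z^2)^{1/4}},\qquad
K_\nu(z)\sim\frac{\sqrt{\pi/2}\,e^{-f(z)}}{(\nu^2+z^2)^{1/4}},\qquad
f(z)=\sqrt{\nu^2+z^2}-\nu\,{\rm arsinh}\frac\nu z .
\]
Define $G(u,r)=Mu+f(r/\sinh u)-r\coth u$ and
\[
\hat S=\sqrt{r^2+\nu^2\sinh^2u},\qquad
\hat M=\frac{r^2+\nu^2\cosh^2u}{\hat S\cosh u+r},\qquad
\hat A=\frac{\nu^2-r^2}{\hat S+r\cosh u}.
\]
These satisfy $\hat M^2-\hat A^2=\nu^2$ and $r=\hat M-\hat A\cosh u$. They equal $S,M,A$ at $(u,r)=(\gamma,d)$, and $d_0,M,A$ at $(0,d_0)$. One finds
\be
G(0+,r)=0,\qquad G_u=M-\hat M,\qquad G_{uu}=\hat A^2\sinh u/\hat S,\qquad G_{ur}=\hat A/\hat S .
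\label{G}
\ee
For a general point $\zeta=re^{i\theta}$, Eq.~(\ref{HH}) becomes
\be
H_u(\zeta,\zeta)=\frac{(1+O(1/\nu))\,e^{\Psi_u}}{4\pi[\hat S(\gamma,r)\hat S(u,r)\sinh\gamma\sinh u]^{1/2}},\qquad
\Psi_u=G(u,r)-G(\gamma,r)-r(1-\cos\theta)(\coth\gamma-\coth u).
\label{diag}
\ee
Two facts will control all tails for real $u>\gamma$. First, $\cK\le H_u$, both as operators and on the diagonal. Second, $G(u,r)-G(\gamma,r)$ is concave in $r\in(0,\nu)$, because $\hat A/\hat S$ decreases there.

\smallskip
(a) {\it Scaling.} Here $\chi=\kappa/x\to0$ and $N\nu/M\to\infty$. So (\ref{kap}) gives $t=o(\nu)$, and (\ref{small}) applies. Put
\[
u_0=(d_0/A^2)^{1/3},\qquad\eps=(Ad_0)^{-1/3},\qquad g=\kappa_0^{2/3},\qquad \zeta=d_0(1+\eps X)e^{iY/x}.
\]
Then $u_0=o(\nu/M)$, $\eps\sim\sigma_r\to0$ and $\gamma/u_0\to g$. Moreover $(\zeta/d_0-1)/\eps\to Z=X+i\sqrt g\,Y$.

For $u=O(u_0)$ and complex $r=d_0(1+O(\eps))$ we have $\hat S\sim d_0$ and $\hat A\sim A$. The latter uses $\nu^2-d_0^2=2Ad_0$ and $\eps d_0/A=u_0^2\to0$. Integrating (\ref{G}) from $(0,d_0)$ gives, locally uniformly in $s\ge0$ and $z\in\mathbb C$,
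\be
G\big(u_0s,d_0(1+\eps z)\big)\to s^3/6+sz .
\ee

{\it Kernel.} The Debye exponent of (\ref{HH}) equals
\[
G\big(u,\sqrt\zeta\,\overline{\sqrt{\zeta'}}\big)-\tfrac12\coth u\,\big(\sqrt\zeta-\overline{\sqrt{\zeta'}}\big)^2
-\tfrac12\big[G(\gamma,r)+G(\gamma,r')\big]+\tfrac12\coth\gamma\,(\zeta-r+\bar\zeta'-r').
\]
The imaginary part of the last term is a phase, which we absorb into the $\varphi_n$ together with the Jacobian. With $E=\exp(-g^3/12-gX/2-Y^2/4)$ we obtain, for every $s>0$,
\be
H_{u_0s}\to\frac{EE'}{4\pi\sqrt s}\exp\Big[\frac{s^3}6+\frac{s(Z+\bar Z')}2-\frac{(Z-\bar Z')^2}{8s}\Big]
=\frac{EE'}{2^{7/6}\sqrt\pi}\int_{\mathbb R}e^{s\lambda}\Ai\Big(\frac{\lambda-Z}{2^{1/3}}\Big)\Ai\Big(\frac{\lambda-\bar Z'}{2^{1/3}}\Big)d\lambda .
\label{airy}
\ee
The equality is Lemma 2.6 of \cite{Okounkov}, continued analytically.

The left side of (\ref{airy}) is the Laplace transform of the measure $\sum_ne^{-\gamma W_n}\varphi_n(\zeta)\overline{\varphi_n(\zeta')}\,\delta_{u_0W_n}$. Polarisation writes this measure in terms of four positive ones, to which the continuity theorem for Laplace transforms applies. The kernel $\cK$ is the integral of $e^{\gamma\lambda/u_0}$ over $\lambda>0$ against it. The limit has no atom at $0$, and any $s>g$ controls large $\lambda$. Therefore
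\be
\cK\to\frac{EE'}{2^{7/6}\sqrt\pi}\int_0^\infty e^{g\lambda}\Ai\Big(\frac{\lambda-Z}{2^{1/3}}\Big)\Ai\Big(\frac{\lambda-\bar Z'}{2^{1/3}}\Big)d\lambda .
\label{bender}
\ee
Its trace is infinite, since a shift of $X$ shows that every $\lambda$ contributes equally.

{\it Tails.} Take $u=(g+1)u_0$ in (\ref{diag}), and use $\hat S\ge r$ and the tangent at $r=d_0$. On $X\le R$ the rescaled one-point function is then at most $C\exp(X/2-c(r/d_0)Y^2)$. This gives an integrable majorant on $r\ge d_0/2$. Integrating first over $Y$, the region $r<d_0/2$ has mass $O(\eps^{-1}e^{-1/4\eps})$. So Lemma 1 applies. By (\ref{fred}) the limit is continuous and $p_{\kappa_0}\sim\rho_1$ as $X\to-\infty$. The stated tail follows from (\ref{bender}) and $\log\Ai(z)\sim-\frac23z^{3/2}$.

\smallskip
(b) {\it Scaling.} Now $x\ge\kappa\to\infty$. Put $V=G_{uu}(\gamma,d)$, so that $\sqrt V=\ell A/S$ and $\sqrt V\tanh\gamma=\kappa/\omega\ge\kappa$. Introduce coordinates
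\[
r=d-\ell\xi,\qquad\theta=\vartheta\sqrt\kappa/x,\qquad\mbox{so that}\quad d\cdot\theta^2/\sinh^2\gamma=\sqrt V\,\vartheta^2 .
\]
Consider the window $1\le\xi\le\log^2\kappa$, $|\vartheta|\le\log^2\kappa$, and let $\eta$ denote terms that are uniformly $O(\kappa^{-1}\log^C\kappa)$. There $\theta^2=\eta$, while $r/d$, $\hat S(\gamma,r)/S$ and $\hat A(\gamma,r)/A$ are all $1+\eta$. For the last ratio use $\nu^2-d^2\ge AS$ and $d\ell/(AS)\le1/\kappa$.

{\it One-point function.} Let the random variable $W$ take the value $W_n$ with probability $|\varphi_n(\zeta)|^2/H_\gamma(\zeta,\zeta)$. Then
\[
\cK(\zeta,\zeta)=H_\gamma(\zeta,\zeta)\,\mathbb P(W>0),\qquad
\mathbb Ee^{(u-\gamma)W}=H_u(\zeta,\zeta)/H_\gamma(\zeta,\zeta).
\]
On the complex disc $|u-\gamma|\le c\tanh\gamma$, with $c$ small, each of $\sinh u$, $\cosh u$, $\hat S$, $\hat A$ changes by a factor $1+O(c)$. By (\ref{diag}), $\log\mathbb Ee^{(u-\gamma)W}-\Psi_u$ is analytic and bounded on this disc. By (\ref{G}), $|\partial_u^2\Psi_u|\le CV$ there, and the angular term contributes only $\eta V$. Cauchy's estimates give
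\[
\mathbb EW=-\sqrt V(\xi+\vartheta^2/2+\eta),\qquad{\rm Var}\,W=V(1+\eta),
\]
and bound the $k$th standardised cumulant by $k!(C/\kappa)^{k-2}$ for all $k\ge3$.

We now use the Cram\'er estimate of \cite{SS}, Lemma 2.3. If a standardised variable has cumulants bounded by $k!/\Delta^{k-2}$, $k\ge3$, with $\Delta$ large, then its upper tail at $0\le z\le\Delta^{1/3}$ is $Q(z)(1+O((1+z^3)/\Delta))$. Here $Q$ is the Gaussian upper tail. Since $H_\gamma(\zeta,\zeta)\sim1/(4\pi\ell^2)$, the one-point function in the coordinates $(\xi,\vartheta)$ is
\be
(1+o(1))\frac{\sqrt\kappa}{4\pi}\,Q(\xi+\vartheta^2/2),
\label{cramer}
\ee
uniformly on the window. Define $L\sim\sqrt{\log\kappa}$ by $\sqrt\kappa\,e^{-L^2/2}=4\pi L^{5/2}$, and put $\xi=L-X/L$, $\vartheta=Y/\sqrt L$. In these coordinates (\ref{cramer}) tends to $\rho_1=(2\pi)^{-1/2}e^{X-Y^2/2}$. On the part of the window in ${\cal D}=\{X\le R\}$ it is bounded by a constant times this limit.

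{\it Tails.} Take $u=\gamma+V^{-1/2}$. The tangent at $r=d$ gives
\be
\Psi_u\le C-\xi/2-c(r/d)\vartheta^2\qquad(0<r\le d).
\label{tangent}
\ee
As $r/\hat S(\gamma,r)\le d/S$, the one-point function in $(\xi,\vartheta)$ is at most $C\sqrt\kappa\,e^{\Psi_u}$. Splitting at $r=d/2$, the mass of ${\cal D}$ outside the window is $O(\sqrt\kappa\,e^{-c\log^2\kappa}+xe^{-x/4})\to0$.

{\it Correlations.} Let $\Pi^{(u)}$ be the projection $\sum_{n\ge0}\varphi_n\bar\varphi_n$ formed with $u$ in place of $\gamma$. Equation (\ref{HH}) factorises as $H_u(\zeta,\zeta')=\psi(\zeta)\Pi^{(u)}(\zeta,\zeta')\overline{\psi(\zeta')}$, and comparing diagonals gives $|\psi|^2\le Ce^{\Psi_u}$. By (\ref{tangent}), the restriction of $\cK$ to ${\cal D}$ has norm $O(e^{-L/2})$. Its trace is bounded, so $\iint_{{\cal D}^2}|\cK|^2\to0$. Hence the $k$-point functions tend to $\prod\rho_1$ in measure, and Lemma 1 gives $p_\infty$. $\Box$

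\medskip
5. {\it Construction and lower bounds.}
It is enough to prove the sequential statements: $D_N\to0$ if $N/\Lambda\to\infty$, $D_N\to1$ if $N/\Lambda\to0$, and likewise for $D_N^*$ and $\Lambda^*$. We pass to subsequences freely. First let $\alpha>0$. Then $\mu=0$ gives distance $1$ and can be ignored.

For fixed $\nu$ and $T=2\alpha^2<\nu$, Eq.~(\ref{dS}) shows that as the matrix size grows, $Ad_0\to\nu^2/2$ and $x,\chi,\kappa$ tend to the values
\be
x_\infty^2=\frac{(\nu^2-T^2)^2}{2T(\nu^2+T^2)},\qquad\chi_\infty=\frac{2T^2}{\nu^2+T^2},\qquad
\kappa_\infty^2=\frac{2T^3(\nu^2-T^2)^2}{(\nu^2+T^2)^3}.
\label{target}
\ee
In particular $1+\kappa_\infty^2\asymp\Lambda^*$. Along a sequence $(\nu,\alpha)$ we replace $\cP_{\nu,\alpha}$ by a finite ensemble with $T=2\alpha^2$, called the target. We choose it so large that the change in distance, and the relative errors in these limits, tend to $0$. Propositions 1 and 2 then apply to it.

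\smallskip
{\it Upper bound in Theorem 1.} Let $N/\Lambda\to\infty$ and impose (\ref{rule}). Surmise and target share $\nu$, $T$ and $y$. If $y$ is bounded above, Proposition 1 gives them the same limit. If $y\to\infty$, then by Proposition 2 it suffices to show $x\sim x_\infty$ and $\chi\sim\chi_\infty$. Recall that $(\nu-t)\cosh\gamma=\nu-T$.

If $N/\nu\to\infty$, then $\tanh\gamma<\nu/M\to0$ and $A\sim M$. So $\nu-t\sim\nu-T$, and $t-T=O(\nu t^2/M^2)=o(t)$. Equation (\ref{dS}) gives $d\sim(\nu^2-T^2)/2M$ and $S\sim(\nu^2+T^2)/2M$. With $\sinh\gamma\sim T/M$ the claim follows.

If $N=O(\nu)$, then $\nu-T=o(\sqrt{N\nu})$, so $t\sim T\sim\nu$ and $\chi_\infty\to1$. By (\ref{dS}), $d\le2\nu(\nu-T)/A=o(\nu)$, whereas $S\asymp\nu\cosh\gamma$. Thus $\omega\to0$ and $\chi\to1$. Furthermore $S\sim\nu\sinh\gamma$, $d\sim(\nu-T)\nu\cosh\gamma/M$ and $\sinh\gamma\sim\nu\cosh\gamma/M$. Hence $x\sim(\nu-T)/\sqrt\nu\sim x_\infty$. $\Box$

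\smallskip
{\it Upper bound in Theorem 2.} Let $N/\Lambda^*\to\infty$. By the preceding proof we may assume $N=O(\Lambda)$. Then $\Lambda^*=o(\Lambda)$, which forces $\nu\to\infty$ and $\alpha^2=o(\nu)$. Also $N=O(\nu)$. Choose the least integer $\nu^*$, and then $\gamma^*$, such that
\be
A^*d_0^*=2\sqrt{N(N+\nu^*)}\,\big(\sqrt{N+\nu^*}-\sqrt N\big)^2\ge\frac{\nu^2}2,\qquad
\gamma^*=\frac{4\alpha^2d_0^*}{\nu^2}.
\label{nustar}
\ee
Stars denote quantities of this ensemble. We have $Ad_0=\nu^2A/(M+A)$, where $A/(M+A)$ is at most $\frac12$ and decreases with $\nu$. It follows that $\nu^*\ge\nu$ and $A^*d_0^*\sim\nu^2/2$. Consequently
\[
N(M^*\gamma^*/\nu^*)^3\asymp A^{*2}\gamma^{*3}/d_0^*\sim16\alpha^6/\nu^2\sim\kappa_\infty^2=o(N).
\]
So $t^*=o(\nu^*)$ and $y^*\to\infty$. Now (\ref{small}) gives $x^*\sim x_\infty$ and $\kappa^*\sim\kappa_\infty$, and Proposition 2 completes the proof. $\Box$

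\smallskip
The lower bounds use one observation. Suppose that under one sequence of laws $\log r$, or $\theta$, is tight on a scale $\sigma$ around some centre. Suppose that under another, all intervals of length $O(\sigma)$ have uniformly vanishing probability. Then $\dist\to1$, since dilations only translate $\log r$. We call such sequences {\it separated}.

From now on $\Lambda\to\infty$, so the target obeys Proposition 2, with widths $\sigma_r^\infty,\sigma_\theta^\infty\to0$. The symbols $y,x,\chi,\kappa$ refer to an arbitrary surmise. If $N\to\infty$ and $y$ is bounded above, Proposition 1 shows that $\log r$ has a limiting density on scale $1$, and the laws are separated. Two cases remain: $N$ is constant, or the surmise obeys Proposition 2. In the second case the laws are separated unless, along a subsequence,
\be
\sigma_r\asymp\sigma_r^\infty,\quad\sigma_\theta\asymp\sigma_\theta^\infty,\qquad\mbox{and hence}\qquad
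\kappa\asymp\kappa_\infty,\quad x\asymp x_\infty,\quad\chi\asymp\chi_\infty .
\label{match}
\ee
The implication holds because $\sigma_\theta/\sigma_r$ equals $\kappa^{1/3}$ for bounded $\kappa$, and $\kappa^{1/2}(\log\kappa)^{1/4}$ for $\kappa\to\infty$.

\smallskip
{\it Lower bound in Theorem 2.} Let $N/\Lambda^*\to0$. Then $\kappa_\infty^2/N\to\infty$ and $\sigma_r^\infty=o(\sigma_\theta^\infty)$. For constant $N$, Lemma 2 separates the moduli if $\sigma_r^\infty=o(\sigma_0)$, and separates the phases if $\sigma_0=O(\sigma_r^\infty)$. In the other case (\ref{kap}) gives $\kappa^2\le8N$ for every index $\nu^*$, which excludes (\ref{match}). $\Box$

\smallskip
{\it Lower bound in Theorem 1.} Let $N/\Lambda\to0$, so $N=o(\nu)$. Since $D_N\ge D_N^*$, we may assume $\Lambda^*=O(N)$, and then $\alpha^2=o(\nu)$. By (\ref{target}), $x_\infty^2/\nu\to\infty$ and $x_\infty^4\chi_\infty\sim\nu^2/2$. Proposition 2 gives $\sigma_r^\infty=o(\nu^{-1/2})$ in both of its cases. For constant $N$ we have $\sigma_0\ge c\nu^{-1/2}$, so the moduli are separated. In the other case (\ref{xx}) gives $x^4\chi\le A\nu=o(\nu^2)$, which excludes (\ref{match}). $\Box$

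\smallskip
{\it Last assertion of Theorem 1.} Let $\Lambda\to\infty$ and $D_N\to0$. By the above, a surmise whose error tends to $0$ obeys Proposition 2. By convergence of types, the two width ratios converge along a subsequence, and the limiting densities agree after the corresponding affine change of variables. By (\ref{match}), $\kappa$ and $\kappa_\infty$ are both bounded or both divergent.

If they are bounded, the tail in Proposition 2(a) forces $\sigma_r\sim\sigma_r^\infty$. This says $A/(M+A)\to\frac12$, so $N/\nu\to\infty$.

If they diverge, the form of $p_\infty$ forces both width ratios to tend to $1$. Thus $\kappa\sim\kappa_\infty$, $x\sim x_\infty$ and $\chi\sim\chi_\infty$. When $2\alpha^2/\nu\to1$ we get $\omega\to0$, and (\ref{kap}) yields $\Lambda\sim\kappa^2=o(N)$. Otherwise $\omega\sim\omega_\infty=1-\chi_\infty$ stays away from $0$, and $1-\omega^2\sim1-\omega_\infty^2\asymp\chi$. Comparing (\ref{xx}) with $x_\infty^2=\nu\omega_\infty^2/\sqrt{1-\omega_\infty^2}$ gives $\sinh^2\gamma=o(\chi)$. This means $S=o(A)$. As $S\ge M-A$, again $N/\nu\to\infty$. In all cases $N/\Lambda\to\infty$. $\Box$

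\smallskip
{\it The Hermitian case.} For $\alpha=0$ only $\mu=0$ can give a distance below $1$. Fix $N,\nu$ and let $\gamma\to0$. In the coordinates $(r,\theta/\sqrt\gamma)$, and up to a common phase, the functions (\ref{phi}) tend pointwise to Laguerre functions times a normalised Gaussian. All norms equal $1$, so the convergence holds in $L^2$. Hence the law of $|\zeta_1|$ tends to $\cP_{N,\nu,0}$ in total variation.

Taking $\gamma$ small enough in Proposition 2, we see that for any $N,\nu\to\infty$ the Hermitian $\log r$ has one and the same limiting density, the Tracy--Widom one, on the scale $(Ad_0)^{-1/3}$. For $\cP_{\nu,0}$ this scale is $(\nu^2/2)^{-1/3}$, and the ratio of the two is
\be
\Big(\frac{M+A}{2A}\Big)^{1/3}.
\ee
It tends to $1$ exactly when $N/\nu\to\infty$, and to $\infty$ when $N=o(\nu)$. Constant $N$ is covered by Lemma 2, and bounded $\nu$ by the definition of $\cP_{\nu,0}$. This proves Theorem 1 at $\alpha=0$. The index (\ref{nustar}) matches the scales however slowly $N$ grows, which proves Theorem 2 there, as $\Lambda^*=1$. $\Box$

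\smallskip
{\it Proof of Theorem 3.} For $\alpha=0$ the law lives on a half-line and the distance is $1$. For $\alpha>0$ the first claim is Proposition 1(a) with finite $\nu_0$ and $y_0$.

Now take a sequence of targets, with $y=(\nu-2\alpha^2)/\sqrt{\nu+1}$. If $y\to-\infty$, all limits are invariant. If $y\to\infty$, or in the situation of Proposition 1(b), then $\theta\to0$ in probability and the distance tends to $1$. In the remaining case Proposition 1(a) gives a non-invariant limit. The invariant laws form a closed set, so the distance stays away from $0$. $\Box$

\medskip
6. {\it Conclusions.}
In the quenched Gaussian unitary class, the zero modes that limit a surmise are only those in excess of $2\alpha^2$. With the matching rule (\ref{rule}), one matrix size achieves a given accuracy throughout $\nu\le2\alpha^2+O(1+\alpha)$. The effective index (\ref{nustar}) adds the range $\alpha=O(\nu^{1/3})$, which contains the Hermitian ensembles. Between these ranges the first eigenvalue is spread along a thin arc, and the bound $\kappa^2\le8N$ prevents any small ensemble (\ref{jpdf}) from producing that shape.

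The numerical evidence for rotational invariance in \cite{ABPS} is consistent with Theorem 3. At fixed $\nu$, the coefficient (\ref{aniso}) equals $(2\alpha^2)^{\nu+1}e^{-2\alpha^2}/(\nu!\sqrt{\nu+1})$, which is below $3\times10^{-3}$ for $\nu=0$ and $\alpha=2$.

Our proofs use compactness and give no numerical values for $c_\delta$ and $C_\delta$. They also rely on the determinantal structure, so the classes $\beta=1$ and $4$ are not covered.

\end{document}
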